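# The Bias-Variance Tradeoff of Multi-Task Learning under General Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-dimensional linear regression, a source task helps a target task when the variance it removes exceeds the bias it adds. Exact descriptions of this balance have relied on features with independent coordinates, concentration properties, or a prescribed mixture structure. We determine the loss of hard parameter sharing without such structure. The coordinates may be arbitrarily dependent, and the labels may be nonlinear in the features. Apart from nondegeneracy, we require only that the labels and the one-dimensional projections of the features be uniformly square integrable. The loss is given by matrix equations that discount each sample by its leverage. The formula holds simultaneously for all output layers and decides the sign of transfer up to a vanishing margin. Under four moments, its error at a given output layer has the optimal order $p^{-1/2}$. One consequence is that task similarity, sample size and covariance matrices do not determine transfer: exchanging the feature distributions of two isotropic tasks can reverse its sign.

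## 1 Introduction

Training one model on several tasks can improve prediction on a target task, and it can also make prediction worse. Upper bounds on the error cannot tell these outcomes apart. That requires the losses of multi-task learning (MTL) and single-task learning (STL) to an accuracy finer than their difference.

The paper [1] makes this comparison for two linear regression tasks in dimension $p$, with $\rho_1p$ source samples and $\rho_2p$ target samples. Its main theorem [1, Theorem 3.2] decides the sign of transfer when a bias term and a variance term differ by a margin $\delta$. It needs $\rho_1\gtrsim\delta^{-2}$, so the margin does not shrink as $p$ grows. It also needs whitened features with i.i.d. entries having all moments.

Later work obtained exact limits, first in special cases [2] and then under simultaneous covariate and model shift [3]. The latter result assumes independent entries with eight moments and linear labels.

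These analyses replace each quadratic form $x^\top Ax$ in a feature vector by its mean. All samples of a task then have the same leverage, and the answer depends on the data only through second moments. The replacement is invalid when, for instance, samples vary in scale or activate different groups of coordinates. In this work we keep the quadratic form inside the expectation and solve the resulting matrix equations.

**Main results.** Theorem 3.1 gives the loss of the two-task estimator for general joint distributions of features and labels, uniformly over the output layer. It has the following consequences.

- The criterion of [1] holds with exact bias and variance terms, a vanishing margin, and no requirement that $\rho_1$ be large (Corollary 3.2). In the model of [1], the margin becomes $p^{-1/2+\epsilon}$.
- If quadratic forms obey a weak law of large numbers, the equations become scalar (Corollary 3.3). For i.i.d. entries, finite variance suffices, and the labels need not be linear.
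- In general, the sign of transfer is not a function of the covariances, regression vectors, noise levels and sample sizes (Proposition 3.4).
- The output layer chosen by validation asymptotically minimizes a deterministic function (Proposition 3.5). This removes the random parameter that remains in the criterion of [1].

Theorem 3.6 extends the formula to any fixed number of tasks and any width of the shared layer.

## 2 Problem Formulation for General Task Data

**Problem setup.** Task 1 is the source and task 2 is the target. Task $k$ supplies $n_k=\rho_kp$ independent copies of a pair $(x_k,y_k)\in\mathbb R^p\times\mathbb R$, stored as $X_k\in\mathbb R^{n_k\times p}$ and $Y_k\in\mathbb R^{n_k}$. The datasets are independent, and their laws may depend on $p$. Put $n=n_1+n_2$ and

$$\Sigma_k=\mathbb E[x_kx_k^\top],\quad z_k=\Sigma_k^{-1/2}x_k,\quad \beta_k=\Sigma_k^{-1}\mathbb E[x_ky_k],\quad \sigma_k^2=\mathbb E(y_k-x_k^\top\beta_k)^2 .$$

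The *linear model* is the special case in which $y_k-x_k^\top\beta_k$ is centered, is independent of $x_k$, and has variance $\sigma^2$ for both tasks. Fix a small constant $\tau\in(0,1)$.

**Assumption 2.1.**

(a) $n\le p/\tau$ and $\tau I\preceq\Sigma_k\preceq\tau^{-1}I$.

(b) The variables $y_k^2$ and $(u^\top x_k)^2$, over all $p$, $k$ and unit vectors $u$, are uniformly integrable.

Bounded moments of any order above two for $y_k$ and $u^\top x_k$ imply (b). We say that the data have *four moments*, or *all moments*, if those moments of $y_k$ and $u^\top x_k$ are bounded uniformly in $p$ and $u$.

Least squares also needs enough samples in each large subspace. Let $\Pi_U$ be the orthogonal projection onto $U$.

**Definition 2.2.** Task $k$ is *nondegenerate* if for every $\delta>0$ there is $\eta>0$ such that, for all large $p$ and every subspace $U$ with $\dim U\ge\delta p$,

$$n_k\,\mathbb P\big(\|\Pi_Uz_k\|^2\ge\eta p\big)\ge(1+\tau)\dim U. \tag{2.1}$$

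This holds for $\rho_k\ge1+2\tau$ if $z_k$ has centered i.i.d. entries with a fixed law, or if its one-dimensional projections have uniformly bounded densities. Under Assumption 2.1 it holds for any distribution once $\rho_k$ exceeds a constant.

There is little room to weaken either hypothesis. With $1-\tau$ in place of $1+\tau$, condition (2.1) is necessary for $\lambda_{\min}(X_k^\top X_k)\gtrsim p$. Our main theorem becomes false if (b) is relaxed to bounded second moments. Appendix D.5 proves these claims.

We always assume that the target is nondegenerate. If the source is also nondegenerate, let $\mathcal V=\mathbb R$. Otherwise let $\mathcal V=[-V_0,V_0]$ for any fixed $V_0\ge1$. The second case allows $n_1<p$.

**Problem statement.** Hard parameter sharing minimizes $\sum_k\|X_kBW_k-Y_k\|^2$ over a shared vector $B\in\mathbb R^p$. The fitted predictors depend on the scalar output layers only through $v=W_1/W_2$. With $(v_1,v_2)=(v,1)$, task $j$ is predicted by $v_j\hat\beta(v)$, where

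$$\hat\beta(v)=(v^2X_1^\top X_1+X_2^\top X_2)^{-1}(vX_1^\top Y_1+X_2^\top Y_2).$$

The inverse exists except with exponentially small probability (Lemma B.1). Writing $\|a\|_\Sigma^2=a^\top\Sigma a$, define

$$\ell_j(v)=\|v_j\hat\beta(v)-\beta_j\|_{\Sigma_j}^2,\qquad L_j(v)=\mathbb E[\ell_j(v)\mid X_1,X_2].$$

For a data-dependent output layer $\hat v$, the MTL loss of [1, equation (B.5)] is $L_2(\hat v)$. The STL loss is $L_2(0)$. Our aim is to determine which is smaller.

## 3 Multi-Task versus Single-Task Learning

### 3.1 The Bias-Variance Tradeoff through Leverage Weights

Let $\tilde x_k=v_kx_k$. Define a positive definite matrix $Q=Q(v)$ by

$$Q^{-1}=\sum_kn_k\,\mathbb E\big[\omega_k\,\tilde x_k\tilde x_k^\top\big],\qquad \omega_k=\frac1{1+\tilde x_k^\top Q\tilde x_k}. \tag{3.1}$$

The weight $\omega_k$ is a random variable. It approximates one minus the leverage of the sample. Define a vector $b$ and symmetric matrices $N_j$ by

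$$b=Q\sum_kn_k\,\mathbb E[\omega_ky_k\tilde x_k], \tag{3.2}$$

$$N_j=Q\Big(\mathbb E[\tilde x_j\tilde x_j^\top]+\sum_kn_k\,\mathbb E\big[\omega_k^2\,(\tilde x_k^\top N_j\tilde x_k)\,\tilde x_k\tilde x_k^\top\big]\Big)Q. \tag{3.3}$$

Our formula for the loss is

$$R_j(v)=\mathbb E(\tilde x_j^\top b-x_j^\top\beta_j)^2+\sum_kn_k\,\mathbb E\big[\omega_k^2\,(y_k-\tilde x_k^\top b)^2\,\tilde x_k^\top N_j\tilde x_k\big]. \tag{3.4}$$

The vector $b$ is a leverage-weighted population least squares fit, and the first term is its loss. The second term is the cost of the fluctuations of $\hat\beta(v)$ around $b$.

**Theorem 3.1 (Two tasks).** *Suppose that Assumption 2.1 holds and the target is nondegenerate. For large $p$ and all $v\in\mathcal V$, equations (3.1) and (3.3) have unique solutions, with $\|Q\|=O(p^{-1})$ and $\|N_j\|=O(p^{-2})$. Let*

$$\mathcal E(v)=\max_{j}\big(|\ell_j(v)-R_j(v)|+|L_j(v)-R_j(v)|\big).$$

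*(i) We have $\sup_{v\in\mathcal V}\mathcal E(v)\to0$ in probability.*

*(ii) With four moments, $\mathcal E(v)=O_{\mathbb P}(p^{-1/2})$ for each $v\in\mathcal V$, and $\sup_{v\in\mathcal V}\mathcal E(v)=O_{\mathbb P}(p^{-1/2}\log p)$.*

*(iii) With all moments, for any $\epsilon,D>0$ and large $p$, we have $\sup_{v\in\mathcal V}\mathcal E(v)\le p^{-1/2+\epsilon}$ with probability at least $1-p^{-D}$.*

The pointwise rate in (ii) is optimal. For Gaussian features and noise, $\ell_2(0)$ is distributed as $\sigma^2\chi^2_p/\chi^2_{n_2-p+1}$ with independent numerator and denominator. This ratio fluctuates at order $p^{-1/2}$.

To separate bias from variance, multiply (3.3) by $Q^{-1}$ and take the trace. Using (3.1) and $\omega_k-\omega_k^2\tilde x_k^\top Q\tilde x_k=\omega_k^2$, we get

$$\sum_kn_k\,\mathbb E[\omega_k^2\,\tilde x_k^\top N_2\tilde x_k]=\operatorname{Tr}[\Sigma_2Q]. \tag{3.5}$$

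In the linear model, $b=\beta_2$ at $v=0$. Therefore $R_2(v)-R_2(0)=\Delta_{\rm bias}(v)-\Delta_{\rm var}(v)$, where

$$\Delta_{\rm bias}(v)=\|b-\beta_2\|_{\Sigma_2}^2+\sum_kn_k\,\mathbb E\big[\omega_k^2\,\big(x_k^\top(\beta_k-v_kb)\big)^2\,\tilde x_k^\top N_2\tilde x_k\big],$$

$$\Delta_{\rm var}(v)=\sigma^2\operatorname{Tr}\big[\Sigma_2\big(Q(0)-Q(v)\big)\big].$$

Theorem 3.1 is uniform in $v$, so it gives the following criterion directly.

**Corollary 3.2 (Sign of transfer).** *In the setting of Theorem 3.1, assume the linear model. Let $\hat v\in\mathcal V$ depend on the data in any way, and fix $\delta>0$. With probability tending to one, both implications hold:*

- *If $\Delta_{\rm bias}(\hat v)-\Delta_{\rm var}(\hat v)<-\delta$, then $L_2(\hat v)<L_2(0)$.*
- *If $\Delta_{\rm bias}(\hat v)-\Delta_{\rm var}(\hat v)>\delta$, then $L_2(\hat v)>L_2(0)$.*

*With four moments, any $\delta\gg p^{-1/2}\log p$ is allowed. With all moments, $\delta=p^{-1/2+\epsilon}$ is allowed and the failure probability is at most $p^{-D}$. The same statements hold for $\ell_2$.*

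The model of [1], with bounded $\|\beta_k\|$ and any fixed $\rho_1,\rho_2>1$, falls under the last case with $\mathcal V=\mathbb R$.

### 3.2 Features with Concentrated Quadratic Forms

Suppose that for $k=1,2$ and every deterministic sequence of symmetric matrices with $\|A\|\le1$,

$$p^{-1}\big(z_k^\top Az_k-\operatorname{Tr}A\big)\to0\quad\text{in probability}. \tag{3.6}$$

This holds for centered i.i.d. entries with any fixed law of unit variance (Appendix D.5). Under (3.6), the weights are asymptotically constant within each task.

**Corollary 3.3 (Scalar equations).** *In the setting of Theorem 3.1, assume (3.6). For large $p$, there are unique $\alpha_1,\alpha_2>0$ such that*

$$\alpha_k=\frac{n_k}{1+v_k^2\operatorname{Tr}[\Sigma_k\bar Q]},\qquad \bar Q=(\alpha_1v^2\Sigma_1+\alpha_2\Sigma_2)^{-1}.$$

*Put $\bar b=\bar Q(\alpha_1v\Sigma_1\beta_1+\alpha_2\Sigma_2\beta_2)$ and $\Gamma_{kl}=\operatorname{Tr}[\Sigma_k\bar Q\Sigma_l\bar Q]$. The linear system*

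$$\mu_k=\Gamma_{k2}+\sum_l\Gamma_{kl}\frac{v_l^4\alpha_l^2}{n_l}\mu_l,\qquad k=1,2,$$

*has a unique solution. Uniformly in $v\in\mathcal V$,*

$$R_2(v)=\|\bar b-\beta_2\|_{\Sigma_2}^2+\sum_k\frac{v_k^2\alpha_k^2\mu_k}{n_k}\Big(\sigma_k^2+\|\beta_k-v_k\bar b\|_{\Sigma_k}^2\Big)+o(1).$$

Scalar formulas of this kind appear in [2, 3]. The corollary shows that they need neither higher moments, nor independent coordinates, nor linear labels.

### 3.3 Leverage as a Fourth Property of Task Data

The analysis in [1] explains transfer through task similarity, sample size and covariate shift, the last measured by covariance matrices. Without (3.6), these three properties are insufficient.

Let $g=(g_1,g')\in\mathbb R\times\mathbb R^{p-1}$ be standard Gaussian, and let $\zeta$ be an independent fair bit. Consider the laws

$$\mathsf P:\ x=\sqrt2\,\big(\zeta g_1,\,(1-\zeta)g'\big),\qquad\qquad \mathsf P':\ x=\sqrt2\,(1-\zeta)\,g.$$

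Both are isotropic and sub-Gaussian. Every coordinate has the same marginal law under both.

**Proposition 3.4 (Reversal of transfer).** *Take the linear model with Gaussian noise, $\sigma^2=1/2$, $\rho_1=\rho_2=3$, $\beta_1=e_1$ and $\beta_2=0$. Let $v=1$.*

- *If the source features have law $\mathsf P$ and the target features have law $\mathsf P'$, then $\Delta_{\rm bias}\to9/20$ and $\Delta_{\rm var}\to3/8$. Transfer is negative with probability tending to one.*
- *If the laws are exchanged, then $\Delta_{\rm bias}\to1/4$ and $\Delta_{\rm var}\to3/8$. Transfer is positive with probability tending to one.*

The tasks disagree only in the first coordinate. Under $\mathsf P$, that coordinate is active on samples of low leverage, whose residuals the other coordinates cannot absorb. The task with law $\mathsf P$ therefore has more influence on the shared coefficient.

### 3.4 Tuning the Output Layer

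Following [1], take $m_k$ fresh samples from task $k$, put $m=m_1+m_2$, and let

$$\mathrm{Val}(v)=\frac1m\sum_k\|v_kX_k^{\rm val}\hat\beta(v)-Y_k^{\rm val}\|^2,\qquad \bar R(v)=\sum_k\frac{m_k}mR_k(v).$$

**Proposition 3.5 (Validation).** *In the setting of Theorem 3.1, suppose that $m/\log p\to\infty$. If $\hat v\in\mathcal V$ satisfies $\mathrm{Val}(\hat v)\le\inf_{\mathcal V}\mathrm{Val}+o(1)$, then $\bar R(\hat v)\le\inf_{\mathcal V}\bar R+o_{\mathbb P}(1)$.*

It therefore suffices to check the inequalities of Corollary 3.2 on the deterministic set $\{v\in\mathcal V:\bar R(v)\le\inf\bar R+\delta\}$, for any fixed $\delta>0$.

### 3.5 Extensions

Consider a fixed number $t$ of independent tasks, a shared layer $B\in\mathbb R^{p\times r}$, and output layers $W=[W_1,\dots,W_t]\in\mathbb R^{r\times t}$ of rank $r$. The fitted predictors $\hat BW_j$ depend only on the row space of $W$, so we normalize $WW^\top=I_r$.

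Let $\ell_j(W)=\|\hat BW_j-\beta_j\|_{\Sigma_j}^2$. Define $R_j(W)$ by (3.1)–(3.4) with $\tilde x_k=W_k\otimes x_k$, and define $L_j(W)$ and $\mathcal E(W)$ as before.

**Theorem 3.6 (Many tasks).** *Suppose that all tasks satisfy Assumption 2.1 and are nondegenerate. For large $p$, the equations have unique solutions. For deterministic $W$, we have $\mathcal E(W)\to0$ in probability, and $\mathcal E(W)=O_{\mathbb P}(p^{-1/2})$ with four moments. With all moments, for any $\epsilon,D>0$ and large $p$, we have $\sup_W\mathcal E(W)\le p^{-1/2+\epsilon}$ with probability at least $1-p^{-D}$.*

## 4 Related Work

*Exact analyses of transfer.* The estimator and the form of the transfer criterion come from [1]. Yang et al. [2] find the variance under arbitrary covariate shift, for independent entries with more than four moments, and the exact bias in special cases. The closest work is by Kovačević et al. [3]. They treat both shifts for a family of weighted ridge estimators that has pooling as a limit. They prove almost sure convergence for linear labels and independent entries with eight moments. Other work covers pooled interpolation [4], ridge regression on mixtures with commuting covariances [5], and multi-task regression under Lipschitz concentration [6]. These papers include penalized or overparametrized estimators, which we do not study.

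*Random matrix theory.* Condition (3.6) is the standard route to the Marchenko–Pastur law [7, 8]. Yaskov [9] showed that it is necessary if the law is to hold for all projections of the data. Recent local laws for dependent coordinates assume a quantitative version of it [10, 11]. Exact regression asymptotics are also known for elliptical designs [12] and Gaussian mixtures [13]. The non-Gaussian theory of [14] reduces to the classical scalar equation for squared loss and linear labels. Mourtada [15] expresses the minimax risk for a general design through its random leverage scores. We are not aware of earlier work that obtains (3.2)–(3.4) for general distributions.

*Origins of the tools.* Equation (3.1) is the population equation of an M-estimator of scatter, and (2.1) is a quantitative form of the subspace condition of Kent and Tyler [16]. Niu et al. [17] derived the same equation for the expected inverse of a row-sampled Gram matrix, with sample size at least of order $p\log p$. Our stability proof uses the monotonicity and scaling argument of Yates [18]. Leave-one-out expansions and martingale concentration of resolvents are standard; see [8, 12]. The second half of Lemma B.1 is the small-ball method [19].

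## 5 Conclusions and Open Problems

We have determined the bias and variance of hard parameter sharing for general task distributions, and with them the sign of transfer. The answer depends on how leverage is distributed across the samples on which the tasks disagree.

We do not know whether the logarithm in Theorem 3.1(ii) is needed, or whether the uniform statement in Theorem 3.6 holds under Assumption 2.1(b) alone. Ill-conditioned covariances and non-quadratic losses also remain to be treated at this level of generality.

## References

[1] Anonymous. Revisiting the bias-variance tradeoff of multi-task learning in high dimensions. Submission to NeurIPS, 2020.

[2] F. Yang, H. R. Zhang, S. Wu, C. Ré, W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR* 26, 2025.

[3] F. Kovačević, E. Cyffers, S. Sarao Mannelli, M. Mondelli. High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.

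[4] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.

[5] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

[6] R. Ilbert et al. Analysing multi-task regression via random matrix theory with application to time series forecasting. arXiv:2406.10327.

[7] V. A. Marchenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sbornik* 1, 1967.

[8] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica* 18, 2008.

[9] P. Yaskov. The necessary and sufficient conditions in the Marchenko-Pastur theorem. arXiv:1511.02711.

[10] Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

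[11] R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

[12] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 2018.

[13] L. Pesce, F. Krzakala, B. Loureiro, L. Stephan. Are Gaussian data all you need? Extents and limits of universality in high-dimensional generalized linear estimation. arXiv:2302.08923.

[14] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[15] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754.

[16] J. T. Kent, D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.

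[17] C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

[18] R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.* 13, 1995.

[19] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. arXiv:1312.3580.

[20] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Least Squares with Independent Samples

**Proof overview.** Removing sample $a_i$ from the resolvent $G$ produces the quadratic form $a_i^\top G_ia_i$. We condition on $a_i$ and use the concentration of $G_i$ in that one direction. This involves only one-dimensional projections of the other samples. The same argument applied to $GAG$ gives (3.3). After the labels are centered at $b$, one more leave-one-out expansion gives the loss.

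### A.1 Notation and basic tools

Let $(a_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, be independent, with $d\le Cn$. They need not be identically distributed. We treat the three cases of Theorem 3.1 together, using the following terms.

| Case | A *tame* variable is | A *small* variable is | $\varepsilon_n$ denotes |
|---|---|---|---|
| (i) | uniformly integrable | $o(1)$ in $L^1$ | $o(1)$ |
| (ii) | bounded in $L^2$ | $O(n^{-1/2})$ in $L^2$ | $O(n^{-1/2})$ |
| (iii) | bounded in each $L^s$ | $O(n^{-1/2})$ in each $L^s$ | $O(n^{-1/2})$ |

All bounds are uniform in $n$, in $i$, in deterministic test vectors and matrices of bounded norm, and in parameters such as $v$. Constants $c,C>0$ may change between lines. We assume that $y_i^2$ and $(u^\top a_i)^2$ are tame for $\|u\|=1$. Averages of tame variables are tame, so $\|a_i\|^2/n$ is tame.

**Lemma A.1.**

*(a) Let $\kappa$ be tame and let $u,u'$ be random unit vectors, with $(\kappa,u,u')$ independent of sample $i$. Then $\kappa\,(|y_i|+|a_i^\top u|)(|y_i|+|a_i^\top u'|)$ is tame.*

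*(b) If $V$ and $VZ$ are tame and $Z$ is small, then $\mathbb E|VZ|\le\varepsilon_n$. In case (i), it suffices that $Z\to0$ in probability.*

*(c) Let $F$ and $F_i$ be integrable functions of the samples, where $F_i$ does not depend on sample $i$. If $n(F-F_i)$ is tame, then $F-\mathbb EF$ and $F_i-\mathbb EF$ are small, and $|\mathbb EF-\mathbb EF_i|\le C/n$.*

*Proof.* (a) Write the product as $\kappa V$. Conditionally on $(\kappa,u,u')$, the variable $V$ is uniformly tame. This proves cases (ii) and (iii). For case (i), use $\{|\kappa|V>K^2\}\subset\{|\kappa|>K\}\cup\{V>K\}$ and condition in the same way.

(b) In case (i), $VZ$ is uniformly integrable and tends to zero in probability. In the other cases, apply Cauchy–Schwarz.

(c) Let $\mathbb E_i$ denote conditioning on the first $i$ samples, and put $V_i=n(F-F_i)$. Then

$$F-\mathbb EF=\frac1n\sum_i(\mathbb E_i-\mathbb E_{i-1})V_i .$$

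For $s\ge2$, martingale differences satisfy $\|\sum d_i\|_{L^s}\le C_s(\sum\|d_i\|_{L^s}^2)^{1/2}$ [20]. This gives cases (ii) and (iii). In case (i), truncation at level $K$ bounds the $L^1$ norm by $K/\sqrt n+2\sup_i\mathbb E[|V_i|1_{|V_i|>K}]$. Take $K=n^{1/4}$. The remaining claims follow from $F-F_i=V_i/n$. ∎

### A.2 Leave-one-out estimates

For $\lambda\in[1/n,1]$, let

$$S=\frac1n\sum_ia_ia_i^\top,\qquad G=(S+\lambda)^{-1},\qquad\theta=G\,\frac1n\sum_ia_iy_i,\qquad \bar y^2=\frac1n\sum_iy_i^2.$$

A subscript on $S$, $G$, $\theta$ or $\bar y$ means that the indicated samples are omitted from the sums. Throughout Appendix A we assume that

$$\mathbb P\big(\lambda_{\min}(S_J)+\lambda<c\big)\le Ce^{-cn}\quad\text{whenever }|J|\le2. \tag{A.1}$$

Since $\|G_J\|\le n$ always, all moments of $\|G_J\|$ are bounded. Also $\|G_i\|\le\|G_{\{i,l\}}\|$, and the latter is independent of $y_l$. Applying Lemma A.1(a) and averaging over $l$ shows that

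$$\kappa_i=(1+\|G_i\|)^4(1+\bar y_i^2)$$

is tame. The same holds with no sample omitted.

Fix a symmetric matrix $A$ of bounded norm, and put

$$f_i=G_ia_i,\quad\hat q_i=\frac{a_i^\top f_i}n,\quad\hat\omega_i=\frac1{1+\hat q_i},\quad\hat h_i=\hat\omega_i^2\frac{f_i^\top Af_i}n,\quad r_i=y_i-a_i^\top\theta_i.$$

The Sherman–Morrison formula gives

$$G=G_i-\frac{\hat\omega_i}nf_if_i^\top,\qquad Ga_i=\hat\omega_if_i,\qquad\theta=\theta_i+\frac{\hat\omega_ir_i}nf_i. \tag{A.2}$$

We have $\|f_i\|^2\le n\hat q_i\|G_i\|$. Moreover $\|G_i^{1/2}\frac1n\sum_{l\ne i}a_ly_l\|\le\bar y_i$, because $G_i^{1/2}S_iG_i^{1/2}\preceq I$. Hence

$$|\hat h_i|\le C\|G_i\|,\qquad\|\theta_i\|\le\|G_i\|^{1/2}\bar y_i. \tag{A.3}$$

**Lemma A.2.** *Lemma A.1(c) applies to each of*

$$u^\top Gu',\quad u^\top GAGu',\quad u^\top\theta,\quad\theta^\top A\theta,\quad u^\top GA\theta,$$

*with $F_i$ obtained by omitting sample $i$. Moreover, for $M=\mathbb EG$ and $N_0=\mathbb E[GAG]$, the variables*

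$$a_i^\top(G_i-M)a_i/n\qquad\text{and}\qquad a_i^\top(G_iAG_i-N_0)a_i/n \tag{A.4}$$

*are small.*

*Proof.* Drop the index on $f,\hat\omega,\hat h,r$. By (A.2), the five differences $n(F-F_i)$ are

$$\begin{aligned}
&-\hat\omega(u^\top f)(f^\top u'),\\
&-\hat\omega(u^\top f)(f^\top AG_iu')-\hat\omega(u^\top G_iAf)(f^\top u')+\hat h(u^\top f)(f^\top u'),\\
&\hat\omega r\,u^\top f,\\
&2\hat\omega r\,f^\top A\theta_i+\hat hr^2,\\
&-\hat\omega(u^\top f)(f^\top A\theta_i)+\hat\omega r\,u^\top G_iAf-\hat hr\,u^\top f .
\end{aligned}$$

Each term is $\hat\omega$ or $\hat h$ times two linear forms in $(a_i,y_i)$ whose coefficients are independent of sample $i$. By (A.3), it is dominated by a variable of the form in Lemma A.1(a), with $\kappa=C\kappa_i$. This proves the first claim.

For (A.4), condition on $a_i$ and apply the first claim to $F_i$ with $u=u'=a_i/\|a_i\|$. The conditional norm is at most $\varepsilon_n\|a_i\|^2/n$, and $\|a_i\|^2/n$ is tame. ∎

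### A.3 The self-consistent equation

With $P_i=a_ia_i^\top$, define for positive definite $M$

$$H(M)=\frac1n\sum_i\mathbb E\,\frac{P_i}{1+\operatorname{Tr}[P_iM]/n}. \tag{A.5}$$

**Lemma A.3.** *The matrix $M=\mathbb EG$ satisfies $cI\preceq M\preceq CI$ and $\|(\lambda+H(M))M-I\|\le\varepsilon_n$.*

*Proof.* The upper bound follows from (A.1). Operator convexity of the inverse gives $M\succeq(\mathbb ES+\lambda)^{-1}\succeq cI$. By (A.2),

$$I-\lambda M=\mathbb E[SG]=\frac1n\sum_i\mathbb E[\hat\omega_i\,a_ia_i^\top G_i].$$

Test this identity against unit vectors $u,u'$. The product $(u^\top a_i)(a_i^\top G_iu')$ is tame. The difference $\hat\omega_i-(1+a_i^\top Ma_i/n)^{-1}$ is bounded, and it is small by (A.4). By Lemma A.1(b), we may replace $\hat\omega_i$ by $(1+a_i^\top Ma_i/n)^{-1}$ at a cost of $\varepsilon_n$. The expectation then factorizes by independence, and $\|\mathbb EG_i-M\|\le C/n$. ∎

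**Lemma A.4 (Stability).** *Let $P_i$ be any random positive semidefinite matrices with $\|\mathbb EP_i\|\le C$, and define $H$ by (A.5). Suppose that $cI\preceq M\preceq CI$ and $\|H(M)-M^{-1}\|\le\varepsilon$, where $\varepsilon$ is sufficiently small. Then $H(Q)=Q^{-1}$ has a unique positive definite solution, and $\|Q-M\|\le C\varepsilon$.*

*With $\omega_i=(1+\operatorname{Tr}[P_iQ]/n)^{-1}$, define a linear map on symmetric matrices by*

$$\mathcal T(N)=Q\,\frac1n\sum_i\mathbb E\Big[\omega_i^2\,\frac{\operatorname{Tr}[P_iN]}n\,P_i\Big]\,Q.$$

*Then $\mathrm{Id}-\mathcal T$ is invertible, and $\|(\mathrm{Id}-\mathcal T)^{-1}N\|\le C\|N\|$.*

*Proof.* Put $q_i=\operatorname{Tr}[P_iM]/n$ and $H_2(M)=\frac1n\sum_i\mathbb E[P_i/(1+q_i)^2]$. For unit $u$, Cauchy–Schwarz gives $(u^\top H(M)u)^2\le C\,u^\top H_2(M)u$. Since $H(M)\succeq cI$, we get $H_2(M)\succeq cI$. For $s>0$,

$$sH(sM)-H(M)=\frac{s-1}n\sum_i\mathbb E\,\frac{P_i}{(1+sq_i)(1+q_i)}. \tag{A.6}$$

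The map $\Psi=H(\cdot)^{-1}$ is continuous and preserves the positive semidefinite order. Take $s_\pm=1\pm C'\varepsilon$ with $C'$ a large constant. Then (A.6) and the lower bound on $H_2$ give

$$s_+H(s_+M)\succeq M^{-1}\succeq s_-H(s_-M).$$

Equivalently, $\Psi(s_+M)\preceq s_+M$ and $\Psi(s_-M)\succeq s_-M$. The iterates of $\Psi$ starting at $s_-M$ therefore increase to a fixed point $Q$ with $s_-M\preceq Q\preceq s_+M$.

Let $Q'$ be another fixed point, and let $s$ be minimal with $Q'\preceq sQ$. If $s>1$, then (A.6) at $Q$ gives $Q'\preceq\Psi(sQ)\prec sQ$, contradicting minimality. So $Q'\preceq Q$, and by symmetry $Q'=Q$.

Finally, $\mathcal T$ preserves order. The argument above gives $H_2(Q)\succeq cI$, so

$$\mathcal T(Q)=Q-QH_2(Q)Q\preceq(1-c)Q.$$

Thus $\mathcal T$ contracts the norm $\|Q^{-1/2}NQ^{-1/2}\|$ by the factor $1-c$. This norm is equivalent to $\|N\|$, and the Neumann series gives the last claim. ∎

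### A.4 The loss

Now take $\lambda=1/n$. Lemmas A.3 and A.4 give a solution $Q$ with $cI\preceq Q\preceq CI$ and $\|Q-M\|\le\varepsilon_n$. Define

$$q_i=\frac{a_i^\top Qa_i}n,\quad\omega_i=\frac1{1+q_i},\quad b=Q\,\frac1n\sum_i\mathbb E[\omega_iy_ia_i],\quad\xi_i=y_i-a_i^\top b.$$

Let $N$ solve $N=QAQ+\mathcal T(N)$, and put $h_i=\omega_i^2a_i^\top Na_i/n$.

Cauchy–Schwarz against unit vectors gives $\|b\|\le C$, so $\xi_i^2$ is tame. From $Q\succeq cI$ and the definition of $b$,

$$\omega_i\|a_i\|^2/n\le C,\qquad|h_i|\le C,\qquad\sum_i\mathbb E[\omega_i\xi_ia_i]=0. \tag{A.7}$$

By (A.4), both $\hat q_i-q_i$ and $\hat\omega_i-\omega_i$ are small.

**Proposition A.5.** *Let $\varphi(\theta)=\theta^\top A\theta+u^\top\theta$ with $\|A\|,\|u\|\le C$. Then*

$$\varphi(\theta)-\varphi(b)-\frac1n\sum_i\mathbb E[h_i\xi_i^2]$$

*is small.*

*Proof.* By Lemma A.2, it suffices to compute $\mathbb E\varphi(\theta)$ up to $\varepsilon_n$.

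**Step I: The product of two resolvents.** From $(S+\lambda)GAG=AG$ and (A.2),

$$AM-\lambda N_0=\frac1n\sum_i\mathbb E[\hat\omega_i\,a_ia_i^\top G_iAG_i]-\frac1n\sum_i\mathbb E[\hat h_i\,a_ia_i^\top G_i].$$

Let $h_i^0=\omega_i^2a_i^\top N_0a_i/n$. Since $|\hat\omega_i^2-\omega_i^2|\le2\omega_i|\hat q_i-q_i|$, (A.7) gives

$$|\hat h_i-h_i^0|\le|a_i^\top(G_iAG_i-N_0)a_i|/n+C|\hat q_i-q_i|.$$

So $\hat h_i-h_i^0$ is small. It is also bounded by $C(1+\|G_i\|)$.

Test against unit vectors. By Lemma A.1(a) and (b), we may replace $\hat\omega_i$ by $\omega_i$ and $\hat h_i$ by $h_i^0$. Factorizing the expectations gives

$$AQ=Q^{-1}N_0-\frac1n\sum_i\mathbb E[h_i^0a_ia_i^\top]\,Q+O(\varepsilon_n)$$

in operator norm. Hence $(\mathrm{Id}-\mathcal T)N_0=QAQ+O(\varepsilon_n)$, and Lemma A.4 gives $\|N_0-N\|\le\varepsilon_n$. In particular, $\hat h_i-h_i$ is small.

**Step II: The mean of the estimator.** Let $e=G\frac1n\sum_ia_i\xi_i$, and let $e_i$ be its version with sample $i$ omitted. Lemma A.2 and (A.2) apply to the labels $\xi_i$. For unit $u'$, Lemma A.1(b) and (A.7) give

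$$\mathbb E\,u'^\top e=\frac1n\sum_i\mathbb E[\hat\omega_i\xi_i\,u'^\top G_ia_i]=u'^\top M\,\frac1n\sum_i\mathbb E[\omega_i\xi_ia_i]+O(\varepsilon_n)=O(\varepsilon_n).$$

Thus $\|\mathbb Ee\|\le\varepsilon_n$ and $\|\mathbb Ee_i\|\le\varepsilon_n$.

**Step III: The second moment.** Expanding one factor of $e$ and using (A.2),

$$e^\top Ae=\frac1n\sum_i\hat\omega_i\xi_i\,a_i^\top G_iAe_i+\frac1n\sum_i\hat h_i\,\xi_i(\xi_i-a_i^\top e_i).$$

By Lemma A.1(a) and (b), we may replace $\hat\omega_i,\hat h_i$ by $\omega_i,h_i$ in the expectation. Independence then gives

$$\mathbb E\,e^\top Ae=\frac1n\sum_i\Big(\mathbb E[\omega_i\xi_ia_i]^\top\mathbb E[G_iAe_i]+\mathbb E[h_i\xi_i^2]-\mathbb E[h_i\xi_ia_i]^\top\mathbb Ee_i\Big)+O(\varepsilon_n).$$

The vectors $\mathbb E[\omega_i\xi_ia_i]$ and $\mathbb E[h_i\xi_ia_i]$ have bounded norm. By Lemma A.2, $\mathbb E[G_iAe_i]$ is within $C/n$ of $\mathbb E[GAe]$, which does not depend on $i$. The first terms therefore average to $O(1/n)$ by (A.7). The third terms are $O(\varepsilon_n)$ by Step II.

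Finally, $\theta=b+e-\lambda Gb$, so

$$\mathbb E\varphi(\theta)=\varphi(b)+(2Ab+u)^\top\mathbb Ee+\mathbb E\,e^\top Ae+O(1/n).$$

Steps II and III complete the proof. ∎

## B Invertibility of the Gram Matrix

We use two standard inequalities [21].

- *Bounded differences.* Suppose a function of $m$ independent variables changes by at most $1$ when one variable changes. Then it deviates from its mean by $s$ in a given direction with probability at most $e^{-2s^2/m}$.
- *Symmetrization and contraction.* For a 1-Lipschitz function $\phi$, independent vectors $z_i$ and independent uniform signs $\epsilon_i$,

$$\mathbb E\sup_{u\in\mathcal K}\sum_i\big(\mathbb E\phi(u^\top z_i)-\phi(u^\top z_i)\big)\le2\,\mathbb E\sup_{u\in\mathcal K}\sum_i\epsilon_i\,u^\top z_i. \tag{B.1}$$

**Lemma B.1.** *Under Assumption 2.1, a nondegenerate task satisfies $\lambda_{\min}(X_k^\top X_k)\ge cp$ with probability at least $1-Ce^{-cp}$. The same holds after any two specified rows are deleted.*

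*Proof.* We work with the whitened samples, denoted $z_i$, and a generic copy $z$. Taking $U=\mathbb R^p$ in (2.1) gives $n_k\ge(1+\tau)p$. Split the undeleted samples into groups of sizes $m=\lceil(1-\tau/4)n_k\rceil$ and $m'=n_k-m-2$. Then $p\le m\le p/\tau$ and $m'\ge cp$. Also, (2.1) holds with $m$ in place of $n_k$ and $1+\tau/2$ in place of $1+\tau$.

Let $S=\frac1m\sum z_iz_i^\top$ over the first group, and let $M=\mathbb E(S+\lambda)^{-1}$.

**Step I: Few eigenvalues are close to zero.** We show that for each $\delta\in(0,1/2)$ there is a constant $\lambda>0$ with $\lambda\operatorname{Tr}M\le2\delta p$ for large $p$.

Take $\eta$ from Definition 2.2. Choose an integer $J$ and constants $K,\Lambda>1$ such that

$$\frac1J+\frac1{\tau K}+\frac{1+K}{\Lambda\eta\tau^2}<\frac{\tau\delta}4,$$

and set $\lambda=\delta\Lambda^{-J}$. Condition (A.1) is automatic for constant $\lambda$, so Lemma A.3 applies in case (i).

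Suppose that $\lambda\operatorname{Tr}M>2\delta p$. Since $\lambda M\preceq I$, at least $\delta p$ eigenvalues of $M$ exceed $\Lambda^J$. For some $0\le j<J$, at most $p/J$ eigenvalues lie in $(\Lambda^j,\Lambda^{j+1}]$. Let $U\subset U'$ be the spectral subspaces of $M$ for eigenvalues above $\Lambda^{j+1}$ and above $\Lambda^j$, respectively.

Put $q=z^\top Mz/m$ and $q'=z^\top M\Pi_{U'}z/m$. Taking the trace against $\Pi_{U'}$ in Lemma A.3 gives

$$m\,\mathbb E\frac{q'}{1+q}\le\dim U'+o(p)\le\dim U+\frac pJ+o(p).$$

On the event $\{\|\Pi_Uz\|^2\ge\eta p,\ \|z\|^2\le Kp\}$, we have $q'\ge\Lambda^{j+1}\eta\tau$ and $1+q-q'\le\Lambda^j(1+K)$. On this event, therefore, $q'/(1+q)\ge1-(1+K)/(\Lambda\eta\tau)$. Nondegeneracy and Markov's inequality give

$$m\,\mathbb E\frac{q'}{1+q}\ge\Big(1+\frac\tau2\Big)\dim U-\frac p{\tau K}-\frac{(1+K)p}{\Lambda\eta\tau^2}.$$

Since $\dim U\ge\delta p$, the last two displays are incompatible for large $p$.

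**Step II: The second group covers the remaining directions.** Replacing one sample changes $\lambda\operatorname{Tr}(S+\lambda)^{-1}$ by at most $1$. This quantity is therefore at most $3\delta p$ with probability at least $1-e^{-cp}$. Condition on a first group for which this holds.

Let $\mathcal K=\{u:\|u\|=1,\ u^\top Su\le\lambda\}$. For unit $u\notin\mathcal K$, the first group already gives $\sum(u^\top z_i)^2\ge m\lambda$.

Let $\phi(s)=\min(|s|,1)$. By uniform integrability, there is $K_0\ge1$ such that $\mathbb E[(u^\top z)^21_{|u^\top z|\le K_0}]\ge1/2$ for all unit $u$. Hence $\mathbb E\phi(u^\top z)\ge c_0:=1/(2K_0^2)$.

On $\mathcal K$ we have $u^\top(S+\lambda)u\le2\lambda$. For the second group, the right side of (B.1) is thus at most

$$2\sqrt{2\lambda}\,\sqrt{m'\operatorname{Tr}(S+\lambda)^{-1}}\le2\sqrt{6\delta pm'}.$$

Choose $\delta$ so that this is at most $c_0m'/4$. By bounded differences, $\inf_{u\in\mathcal K}\sum\phi(u^\top z_i)\ge c_0m'/2$ with probability at least $1-e^{-cp}$. Cauchy–Schwarz then gives $\sum(u^\top z_i)^2\ge c_0^2m'/4$ on $\mathcal K$. ∎

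## C Proof of Theorem 3.1

Let $w_k=v_k/\sqrt{1+v^2}$. Pool the samples, and set $a_i=w_kx$ when sample $i$ is a feature vector $x$ of task $k$. Take $\lambda=1/n$.

By Lemma B.1, condition (A.1) holds uniformly in $v\in\mathcal V$. The lemma also gives an event $\Omega$, depending only on the features, on which $X_k^\top X_k\succeq cnI$ for each nondegenerate task. It satisfies $\mathbb P(\Omega^c)\le Ce^{-cp}$. On $\Omega$, we have $S\succeq cI$ and $\|v_j\hat\beta(v)\|\le C\bar y$ for all $v\in\mathcal V$.

**Step I: A fixed output layer.** Fix $j$ and let $\tilde\ell(v)=\|w_j\theta-\beta_j\|_{\Sigma_j}^2$. Apply Proposition A.5 with $A=w_j^2\Sigma_j$. The quantities $Q,b,N$ of Appendix A equal those of (3.1)–(3.3) multiplied by

$$n(1+v^2),\qquad\sqrt{1+v^2},\qquad n^2(1+v^2),$$

respectively. This gives existence, uniqueness and the norm bounds. It also shows that $\tilde\ell(v)-R_j(v)$ is small, uniformly in $v$.

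On $\Omega$, the unpenalized solution $\theta^{\rm LS}$ satisfies $\theta=\theta^{\rm LS}-\lambda G\theta^{\rm LS}$. Therefore

$$1_\Omega\sup_{v\in\mathcal V}|\ell_j(v)-\tilde\ell(v)|\le C(1+\bar y^2)/n. \tag{C.1}$$

**Step II: Intermediate output layers.** Our assumptions do not bound $\|S\|$. We therefore use the derivative $\partial=v\,\frac{d}{dv}$, which can be controlled without such a bound. We have $\partial w_1=w_2^2w_1$ and $\partial w_2=-w_1^2w_2$. So $\partial a_i=\gamma_ia_i$ with $\gamma_i$ deterministic and $|\gamma_i|\le1$.

It follows that $-2S_i\preceq\partial S_i\preceq2S_i$. Hence $\partial G_i=G_i^{1/2}K_iG_i^{1/2}$ with $\|K_i\|\le2$. The estimates leading to (A.3) now give

$$|\partial\hat\omega_i|\le4\hat\omega_i,\quad\|\partial f_i\|^2\le9n\hat q_i\|G_i\|,\quad|\partial\hat h_i|\le C\|G_i\|,\quad\|\partial\theta_i\|\le3\|G_i\|^{1/2}\bar y_i.$$

Let $\tilde\ell^{(i)}$ be $\tilde\ell$ with $\theta_i$ in place of $\theta$. By (A.2),

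$$n(\tilde\ell-\tilde\ell^{(i)})=\hat\omega_ir_i\,a_i^\top\psi_i+\hat h_ir_i^2,\qquad\psi_i=2w_jG_i\Sigma_j(w_j\theta_i-\beta_j).$$

The derivatives $\partial r_i=-a_i^\top(\gamma_i\theta_i+\partial\theta_i)$ and $\partial(a_i^\top\psi_i)=a_i^\top(\gamma_i\psi_i+\partial\psi_i)$ are again linear forms with coefficients independent of sample $i$. Thus $n\,\partial(\tilde\ell-\tilde\ell^{(i)})$ is tame, by Lemma A.1(a) with $\kappa=C\kappa_i$. Lemma A.1(c) shows that $\partial\tilde\ell-\mathbb E\partial\tilde\ell$ is small.

The bound $|\partial\tilde\ell|\le Cn(1+\bar y^2)$ allows us to exchange $\partial$ and $\mathbb E$. Integrating in $\log|v|$ from $v=\pm1$ gives

$$\Big\|\sup_{v\in\mathcal V,\ e^{-T}\le|v|\le e^T}|\tilde\ell(v)-R_j(v)|\Big\|\le C(1+T)\,\varepsilon_n. \tag{C.2}$$

Here the norm is $L^1$, $L^2$ or any $L^s$, according to the case, and $\varepsilon_n$ does not depend on $T$. Choose $T=\varepsilon_n^{-1/2}$ in case (i), and $T=\log n$ otherwise.

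**Step III: Extreme output layers.** Put $\nu=e^{-T}$ and $\Phi=v^2X_1^\top X_1+X_2^\top X_2$. Then

$$\hat\beta(v)-\hat\beta(0)=\Phi^{-1}vX_1^\top\big(Y_1-vX_1\hat\beta(0)\big).$$

On $\Omega$ we have $\|\Phi^{-1}\|\le C/n$ and $\|\Phi^{-1}vX_1^\top\|\le C/\sqrt n$. Write $Y_1=Y'+Y''$, where $Y'$ keeps the entries of absolute value at most $K$. On $\Omega$,

$$\sup_{|v|\le\nu}\|\hat\beta(v)-\hat\beta(0)\|\le C\Big(\frac{\nu\|X_1^\top Y'\|}n+\frac{\|Y''\|}{\sqrt n}+\frac{\nu\|X_1\hat\beta(0)\|}{\sqrt n}\Big). \tag{C.3}$$

We bound the three terms in $L^2$.

- The vector $X_1^\top Y'/n$ has mean of norm $O(K)$ and total variance $O(K^2)$. So the first term is $O(\nu K)$.
- The second term has squared norm at most $\mathbb E[y^21_{|y|>K}]$, where $y$ is a source label.
- The third term is $O(\nu)$ on the event $\{X_2^\top X_2\succeq cnI\}\supset\Omega$, because $X_1$ is independent of the target data.

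With $K=\nu^{-1/2}$, the right side of (C.3) on $\Omega$ has $L^2$ norm $o(1)$ in case (i) and $O(n^{-1/2})$ in case (ii). In case (iii), take $K=\infty$. Then $\|X_1^\top Y_1\|/n=O(\sqrt n)$ in each $L^s$, so the bound is $O(n^{-1/2})$ in each $L^s$.

For $|v|\le\nu$, we have on $\Omega$

$$|\ell_j(v)-\ell_j(0)|\le C(1+\bar y)\big(\|\hat\beta(v)-\hat\beta(0)\|+\nu\bar y\big).$$

By Cauchy–Schwarz, the oscillation of $1_\Omega\ell_j$ on $[-\nu,\nu]$ is therefore $o(1)$ in $L^1$ in case (i). It is $O(n^{-1/2})$ in $L^1$ in case (ii), and in each $L^s$ in case (iii).

By Step I, $R_j(v)$ is uniformly within $\varepsilon_n$ of $\mathbb E[\ell_j(v)\mid\Omega]$, so its oscillation obeys the same bounds. Comparing with $v=\nu$ extends the estimate from (C.1) and (C.2) to $[-\nu,\nu]$.

For large $n$, the range $|v|\ge e^T$ occurs only if both tasks are nondegenerate. It reduces to the range just treated by exchanging the tasks and replacing $v$ with $1/v$.

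**Step IV: Conclusion.** We have shown that $1_\Omega\sup_v|\ell_j-R_j|$ has $L^1$ norm $o(1)$ in case (i) and $O(n^{-1/2}\log n)$ in case (ii). In case (iii), the latter bound holds in each $L^s$. At a single $v$, Step I gives these bounds without the logarithm.

Since $\Omega$ depends only on the features, conditional Jensen's inequality transfers the bounds to $L_j$. Markov's inequality finishes the proof. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 3.3

Use the normalization of Appendix C. Let $\bar H$ be the map (A.5) for the deterministic matrices $\bar P_i=\mathbb E[a_ia_i^\top]$. By (3.6), $q_i-\operatorname{Tr}[\bar P_iQ]/n\to0$ in probability, uniformly in $i$ and $v$. Lemma A.1(b) gives $\|\bar H(Q)-Q^{-1}\|\to0$.

By Lemma A.4, there is a unique $\bar Q$ with $\bar H(\bar Q)=\bar Q^{-1}$, and $\|\bar Q-Q\|\to0$. Let $\bar\omega_i$, $\bar b$, $\bar{\mathcal T}$ and $\bar N$ be the associated quantities. The weights $\bar\omega_i$ are deterministic.

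By (3.6), the bounded variables $\omega_i-\bar\omega_i$ and $h_i-\bar\omega_i^2\operatorname{Tr}[\bar P_iN]/n$ tend to zero in probability. Lemma A.1(b) gives $\|b-\bar b\|\to0$ and $N=\bar QA\bar Q+\bar{\mathcal T}(N)+o(1)$. Lemma A.4 then gives $\|N-\bar N\|\to0$. Consequently,

$$\mathbb E[h_i\xi_i^2]=\bar\omega_i^2\,\frac{\operatorname{Tr}[\bar P_i\bar N]}n\,\mathbb E(y_i-a_i^\top\bar b)^2+o(1).$$

Undo the normalization. Put $\alpha_k=n_k\bar\omega_i$ for $i$ in task $k$, and $\mu_k=\operatorname{Tr}[\Sigma_k\bar N]$. The equation for $\bar N$ becomes

$$\bar N=\bar Q\Big(\Sigma_2+\sum_l\frac{v_l^4\alpha_l^2\mu_l}{n_l}\Sigma_l\Big)\bar Q.$$

Its solutions correspond one to one with those of the stated linear system. Finally, $\mathbb E(y_k-v_kx_k^\top\bar b)^2=\sigma_k^2+\|\beta_k-v_k\bar b\|_{\Sigma_k}^2$. ∎

### D.2 Proof of Proposition 3.4

On $\{\zeta=0\}$, both laws satisfy $\|\Pi_Ux\|^2=2\dim U+o_{\mathbb P}(p)$. Since $n_k/2=3p/2$, both tasks are nondegenerate.

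By uniqueness, $Q$ and $N_2$ commute with every orthogonal map that preserves the first coordinate axis. The norm bounds in Theorem 3.1 then give

$$x^\top Qx=2(1-\zeta)\operatorname{Tr}Q+o_{\mathbb P}(1),\qquad p\,x^\top N_2x=2(1-\zeta)\,p\operatorname{Tr}N_2+o_{\mathbb P}(1).$$

Multiplying (3.1) by $Q$ and taking the trace gives $p=\sum_kn_k\mathbb E[1-\omega_k]$. Put $s=2\operatorname{Tr}Q$.

- At $v=0$, this reads $1=\frac32\cdot\frac s{1+s}+o(1)$, so $\operatorname{Tr}Q\to1$.
- At $v=1$, it reads $1=3\cdot\frac s{1+s}+o(1)$, so $\operatorname{Tr}Q\to1/4$.

Hence $\Delta_{\rm var}\to3/8$.

Let $v=1$. The weight $\omega_k$ tends to $1$ on $\{\zeta=1\}$ and to $2/3$ on $\{\zeta=0\}$. So $\mathbb E[\omega_k(e_1^\top x_k)^2]$ tends to $1$ under $\mathsf P$ and to $2/3$ under $\mathsf P'$. By (3.2), $b=(\frac35+o(1))e_1$ in the first case and $b=(\frac25+o(1))e_1$ in the second.

The bounded variable $n_k\omega_k^2x_k^\top N_2x_k$ tends to zero on $\{\zeta=1\}$. On $\{\zeta=0\}$ it is asymptotically a constant common to both tasks, and (3.5) shows that this constant tends to $1/4$.

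Only the task with law $\mathsf P'$ has a nonzero first coordinate on $\{\zeta=0\}$. In both cases, the distance from its regression vector to $b$ tends to $3/5$. The sum in $\Delta_{\rm bias}$ therefore tends to $\frac14\cdot\frac9{25}=\frac9{100}$. Adding $\|b\|^2$ gives $9/20$ and $1/4$, respectively. Corollary 3.2 gives the signs. ∎

### D.3 Proof of Proposition 3.5

With probability tending to one, $\Omega$ holds, $\bar y\le C$ and $\|X_k\|_F\le p^2$. Condition on such training data. The vectors $v_k\hat\beta(v)$ are then bounded and $p^C$-Lipschitz in $\arctan v$. The conditional mean of $\mathrm{Val}(v)$ is

$$\overline{\mathrm{Val}}(v)=\sum_k\frac{m_k}m\big(\ell_k(v)+\sigma_k^2\big).$$

Fix $\delta>0$. The squared validation residuals are uniformly integrable. Capping them at a large constant $K$ therefore lowers their means by at most $\delta$.

With probability tending to one, the validation features have average norm at most $p$. The capped average and its mean are then $p^{C'}$-Lipschitz in $\arctan v$. Apply bounded differences on a grid of polynomial size. The total failure probability is at most $p^{C''}e^{-2m\delta^2/K^2}\to0$. We obtain

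$$\mathrm{Val}(v)\ge\overline{\mathrm{Val}}(v)-3\delta\quad\text{for all }v\in\mathcal V.$$

Let $v^*$ be deterministic with $\bar R(v^*)\le\inf\bar R+o(1)$. Lemma A.1(c), applied to the validation samples, gives $\mathrm{Val}(v^*)=\overline{\mathrm{Val}}(v^*)+o_{\mathbb P}(1)$. Thus

$$\overline{\mathrm{Val}}(\hat v)\le\overline{\mathrm{Val}}(v^*)+3\delta+o_{\mathbb P}(1).$$

Theorem 3.1(i) lets us replace $\ell_k$ by $R_k$ on both sides, and $\delta$ is arbitrary. ∎

### D.4 Proof of Theorem 3.6

Take $a_i=W_k\otimes x$ for a feature vector $x$ of task $k$. A unit projection of $a_i$ equals $u^\top x$ for some $\|u\|\le1$, so its square is tame. On the events of Lemma B.1,

$$S=\frac1n\sum_kW_kW_k^\top\otimes X_k^\top X_k\succeq c\,(WW^\top)\otimes I=cI.$$

The same holds with two rows deleted. So (A.1) holds uniformly in $W$. Proposition A.5 with $A=W_jW_j^\top\otimes\Sigma_j$, together with (C.1), gives the claims for deterministic $W$.

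Now assume all moments, and let $\tilde\ell(W)$ be the loss of the ridge solution. Since $\|G\|\le n$, its gradient on $\{\|W\|\le1\}$ is bounded by a fixed polynomial in $n$, $\|X_k\|_F$ and $\|Y_k\|$. The dimension $rt$ is fixed. A net of $\{WW^\top=I_r\}$ with $n^C$ points therefore gives

$$\Big\|\sup_W|\tilde\ell-\mathbb E\tilde\ell|\Big\|_{L^s}\le C_s\,n^{C/s-1/2},$$

with $C$ independent of $s$. Also $|\mathbb E\tilde\ell(W)-R_j(W)|\le Cn^{-1/2}$ for every $W$. Take $s$ large and conclude as in Step IV of Appendix C. ∎

### D.5 Claims about the assumptions

**Independent entries.** Let $z$ have centered i.i.d. entries with a fixed law of unit variance. Given $\delta>0$, truncation and centering give $z=z'+z''$. Here $z'$ has bounded centered i.i.d. entries, and $z''$ has centered i.i.d. entries of variance at most $\delta$.

For unit $u$, we have $\mathbb E(u^\top z')^4\le C_\delta$ and $\mathbb E(u^\top z'')^2\le\delta$. This proves uniform integrability. For $\|A\|\le1$, we have $\operatorname{Var}(z'^\top Az')\le C_\delta p$ and $\mathbb E|z^\top Az-z'^\top Az'|\le C\sqrt\delta\,p$. This proves (3.6).

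**Sufficient conditions for (2.1).** Let $\dim U\ge\delta p$.

- Under (3.6), the probability in (2.1) tends to one for $\eta=\delta/2$. So $\rho_k\ge1+2\tau$ suffices.
- If $\|\Pi_Uz\|^2<\eta p$, then at least half the coordinates of $z$ in an orthonormal basis of $U$ have square at most $2\eta/\delta$. With bounded densities, Markov's inequality bounds the probability of this event by $C\sqrt{\eta/\delta}$. Again $\rho_k\ge1+2\tau$ suffices.
- In general, $\|\Pi_Uz\|^2/\dim U$ is uniformly integrable with mean one. It is therefore at least $1/2$ with probability at least $c$, and $\rho_k\ge2/c$ suffices.

**Necessity of (2.1) up to its margin.** Let $Z$ be the whitened design, and suppose that $Z^\top Z\succeq cn_kI$ with probability tending to one. Let $J$ be the number of rows with $\|\Pi_Uz\|^2\ge\eta p$.

The subspace of $U$ orthogonal to those rows has dimension at least $\dim U-J$. The trace of $Z^\top Z$ on it is at most $n_k\eta p$. Hence $J\ge\dim U-\eta p/c$ with probability tending to one. With $\eta=c\tau\delta/2$, this gives $\mathbb EJ\ge(1-\tau)\dim U$ for large $p$.

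**Bounded second moments are insufficient.** Let $x_1$ be uniform on $\{\pm\sqrt p\,e_l:l\le p\}$, and let $x_2$ be standard Gaussian. Fix $\rho_1>0$ and $\rho_2>1$. Take $\beta_1=\beta_2=0$, standard Gaussian noise, and $v=1$. Every hypothesis of Theorem 3.1 holds except uniform integrability for the source features.

By symmetry, (3.1) is solved by a multiple of the identity, and $R_2(1)=\operatorname{Tr}Q\to1/(\rho_1+\rho_2-1)$.

The true loss is $L_2(1)=p^{-1}\operatorname{Tr}(D+X_2^\top X_2/p)^{-1}$. Here $D=X_1^\top X_1/p$ is diagonal, and its empirical distribution tends to that of $J\sim\mathrm{Poisson}(\rho_1)$. The Marchenko–Pastur theorem [7] states that for $\lambda>0$, the quantity $p^{-1}\operatorname{Tr}(D+X_2^\top X_2/p+\lambda)^{-1}$ tends to the positive solution of

$$\mu=\mathbb E\,\frac1{J+\lambda+\rho_2/(1+\mu)}.$$

Lemma B.1 lets us send $\lambda$ to zero. Thus $L_2(1)\to\mu=\mathbb E\chi$, where $\chi=(J+\rho_2/(1+\mu))^{-1}$. The Poisson identity $\mathbb E[Jf(J)]=\rho_1\mathbb Ef(J+1)$ and strict concavity give

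$$1=\rho_1\,\mathbb E\frac \chi{1+\chi}+\frac{\rho_2\mu}{1+\mu}<(\rho_1+\rho_2)\frac\mu{1+\mu}.$$

So $\mu>1/(\rho_1+\rho_2-1)$, and the conclusion of Theorem 3.1 fails. ∎
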